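# Merging the Independencies of a Multiagent Probabilistic Network: Constant, Logarithmic, Polynomial, or Doubly Exponential Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several experts supply nonembedded conditional independencies for one problem domain. Suppose that each statement, taken alone, holds in a distribution within total variation distance $\varepsilon$ of the true one. We ask how small $\varepsilon$ must be for a single nearby distribution to satisfy all the statements exactly. Fix the set of statements and a sufficiently small tolerance, and let every attribute have at most $K$ values. The main result is that the required accuracy $1/\varepsilon$ has one of exactly four orders of growth in $K$: *constant*, *logarithmic*, *polynomial*, or *doubly exponential*. The order is determined by three kinds of conflict among the statements, each detectable in polynomial time. Two statements on four attributes can already require doubly exponential accuracy, and so do the separation statements of every nonchordal graph.

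**Index Terms**—Probabilistic networks, conditional independence, conflict-free dependencies, approximate dependencies, multiagent systems.

## 1 Introduction

A multiagent probabilistic network rests on the assumption that all of its agents describe one joint distribution. Wong and Butz [21] showed how to obtain the dependency structure of such a network by pooling the nonembedded conditional independencies known to individual experts. If the pooled statements have a *conflict-free* cover, their method returns an acyclic hypergraph that represents them exactly. Otherwise, the input is regarded as inconsistent and is returned to the experts.

A conflict is not a contradiction, since a product distribution satisfies every independency. What, then, does a conflict cost? The cost becomes visible once the experts are allowed to be slightly wrong. Each statement may be very nearly true although no distribution near the truth satisfies all of them. In that event, every network that incorporates the pooled knowledge is inaccurate, whatever its form.

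In this paper, we determine how accurate the individual statements must be to exclude this event. We distinguish *soft*, *hard*, and *cyclic* conflicts. For a fixed set of nonembedded statements, domains of size at most $K$, and a fixed small tolerance in total variation, the answer is as follows.

| Conflicts present | Accuracy $1/\varepsilon$ that is necessary and sufficient |
|---|---|
| none | $\Theta(1)$ |
| soft, but not hard | $\Theta(\log K)$ |
| hard, but not cyclic | $K^{\Theta(1)}$ |
| cyclic | $2^{2^{K^{\Theta(1)}}}$ |

The constants depend on the set of statements, and we do not bound them in terms of the number of attributes.

The first line contains the acyclic hypergraphs, for which the bound is routine. Our main concern is with the other three lines and the gaps between them. In particular, nothing lies between polynomial and doubly exponential accuracy. The two examples of conflict in [21, Section 4.1] turn out to be very different: one is logarithmic and the other is doubly exponential.

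Section 2 gives the definitions, and Section 3 reviews earlier work. Upper bounds are proved in Section 4. Section 5 contains the lower bounds and the classification. Section 6 concludes the paper. Propositions are proved in the Appendix.

## 2 Basic Notions

### 2.1 Generalized Multivalued Dependencies

Let $\mathcal N$ be a set of $n$ attributes with finite domains. For a tuple $x$, write $x_W$ and $x_{-W}$ for its restrictions to $W$ and $\mathcal N-W$.

Let $X,Y,Z$ partition $\mathcal N$, with $Y$ and $Z$ nonempty. The nonembedded *generalized multivalued dependency* (GMVD) $X\Rightarrow\Rightarrow Y\mid Z$ states that its *sides* $Y$ and $Z$ are conditionally independent given its *key* $X$. If tuples $x,y$ agree on $X$, swapping their $Y$-parts gives tuples $x',y'$. We call this an *exchange*. A distribution $q$ satisfies the GMVD exactly when

$$q(x)q(y)=q(x')q(y') \tag{1}$$

for all such exchanges.

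Fix a nonempty set $G$ of GMVDs. Constants in $O(\cdot)$, and positive constants denoted by $c$, depend only on $G$. Let $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$, and let $\log$ have base two.

A distribution $p$ is *$\varepsilon$-compatible* with $G$ if each member of $G$, taken separately, holds in some distribution within distance $\varepsilon$ of $p$. Such a $p$ satisfies every identity (1) up to $4\varepsilon$. For $0<\varepsilon\le1$ and $K\ge2$, the *merging error* is

$$\omega_G(\varepsilon,K)=\sup_p\ \min_{q\text{ satisfies }G}\|p-q\|.$$

The supremum is over all domains of size at most $K$ and all $\varepsilon$-compatible $p$. The distribution $q$ has the same domains as $p$. No positivity is assumed.

### 2.2 Three Kinds of Conflict

A GMVD *cuts* $W\subseteq\mathcal N$ if $W$ misses its key and meets both of its sides. A nonempty set is *connected* if no member of $G$ cuts it. Equivalently, the uniform distribution on two tuples differing exactly on that set satisfies $G$.

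Singletons are connected, and so is the union of two intersecting connected sets. Hence every set is partitioned by its maximal connected subsets, called its *components*. They are found by cutting repeatedly.

Connected sets $S,T$ *touch* if $S\cup T$ is connected. Touching is preserved when either set is enlarged to another connected set. If $S$ and $T$ do not touch, some member of $G$ has them on opposite sides. Thus (1) applies to swapping the $S$-parts of two tuples that agree outside $S\cup T$.

The *touch graph* $\Gamma$ has the connected sets as vertices and the touching pairs as edges. A connected set $S$ *bridges* a nonempty, nonconnected set $W$ if $S\cup W$ is connected.

- A *soft conflict* consists of connected sets $S,T,W$ such that $S$ touches $T$, and $W$ touches $S\cup T$ but neither $S$ nor $T$.
- A *hard conflict* consists of nontouching connected sets $S,T$ that bridge the same set $W$.
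- A *cyclic conflict* is a chordless cycle of length at least four in $\Gamma$.

As in [21], $G$ *splits* a key if some GMVD has two attributes of that key on opposite sides.

**Proposition 1.** *A cyclic conflict implies a hard conflict, and a hard conflict implies that $G$ splits one of its keys. Each kind of conflict can be detected in polynomial time.*

**Example 1.**

(a) The pair $A_2\Rightarrow\Rightarrow A_1\mid A_3$ and $A_3\Rightarrow\Rightarrow A_1\mid A_2$ has a soft conflict with $W=\{A_1\}$, and splits no key. The second example of [21, Section 4.1] also splits no key. It has the soft conflict $\{A_2\},\{A_3\},\{A_4\}$.

(b) On four attributes, let $G$ state that the other three are mutually independent given $A_1$, that the same holds given $A_2$, and that $A_3A_4\Rightarrow\Rightarrow A_1\mid A_2$. The nonsingleton connected sets are $A_1A_2A_3$, $A_1A_2A_4$, and $\mathcal N$. There is no cyclic conflict, but $\{A_3\}$ and $\{A_4\}$ form a hard conflict with $W=A_1A_2$.

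(c) The first example of [21, Section 4.1] consists of $A_1A_2\Rightarrow\Rightarrow A_3\mid A_4$ and $A_3A_4\Rightarrow\Rightarrow A_1\mid A_2$. Its four singletons form a cyclic conflict.

**Example 2.** Let $G$ consist of the nonembedded separation statements of an undirected graph. The connected sets are those inducing connected subgraphs, so there is no soft conflict. A chordless cycle gives a cyclic conflict. If the graph is chordal, the statements whose keys are minimal separators define the same connected sets. These keys are cliques and are not split, so there is no conflict of any kind.

### 2.3 Join Trees

Suppose that there is no cyclic conflict, so that $\Gamma$ is chordal. We use the following standard facts [5], [11].

The maximal cliques of $\Gamma$ are the nodes of a *join tree* $\mathcal T$. The nodes containing a connected set $S$ form a subtree $\mathcal T_S$, and two sets touch exactly when their subtrees meet. Pairwise intersecting subtrees have a common node (the Helly property).

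The intersection $\mathcal B$ of two adjacent nodes is a *separator*; it may be empty. A component of $\Gamma-\mathcal B$ is *full* if every member of $\mathcal B$ has a neighbor in it. The separators are exactly the vertex sets whose removal leaves at least two full components. By the Helly property, each full component has a member touching all of $\mathcal B$.

Since enlargement preserves touching, nodes and separators are closed under taking connected supersets.

## 3 Related Research

Conflict-free dependencies are due to Lien [16]. Their connection with acyclic hypergraphs is established in [3] for relations and in [21] for distributions. Beeri and Kifer [4] remove intersection anomalies from database schemes by adding attributes. Section 4.3 adapts that idea to approximate probabilistic statements. Connected sets express the two-tuple semantics of [18].

Kenig and Suciu [14] prove that a logical consequence of nearly true nonembedded statements is nearly true, with a bound independent of the domains. Kenig [13] studies this question for graphical models. These results bound the violation of one further statement by the same distribution. They do not produce a nearby distribution satisfying all the statements. Exact Markov distributions on nonchordal graphs are known to behave badly in the presence of zeros [10], [17]. Our lower bounds apply to all exact solutions, including those that do not factorize.

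The exact solutions of the pair in Example 1(a) are described by the double Markovity lemma [8]. Related approximate notions include natural latent variables [20] and almost idempotent channels [15]. For fixed domains, compactness shows that $\omega_G(\varepsilon,K)\to0$ as $\varepsilon\to0$, but gives no dependence on $K$.

We use two published estimates.

- For a pseudometric $d$ on $M\ge2$ points and any $\delta>0$, there is a random partition into classes of diameter at most $\delta$ that separates any $x,y$ with probability $O(d(x,y)\log M/\delta)$ [2], [9].
- A set of $s$ vertices of a Boolean cube induces a graph of average degree at most $\log s$ [12].

Section 5.3 borrows several ideas: restoration of a computation by redundancy [19], random Cayley expanders [1], consistency checks from symmetric matrices [6], and many layerings of one network, as in [7].

## 4 Constructing a Common Distribution

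Throughout this section, $p$ is $\varepsilon$-compatible with $G$ and $M=K^n$.

### 4.1 Arbitrary Dependencies

**Theorem 1.** *For every $G$ and $0<\eta\le1$, we have $\omega_G(\varepsilon,K)\le\eta$ whenever $\varepsilon\le(\eta/2M)^{3^{M+2}}$.*

**Proof.** Put $\theta_j=(\eta/2M)^{3^j}$. For some $j\le M$, no value of $p$ lies in $[\theta_{j+1},\theta_j)$. Let $R=\{x:p(x)\ge\theta_j\}$. An exchange between members of $R$ produces tuples of probability at least $\theta_j^2-4\varepsilon\ge\theta_{j+1}$. Hence $R$ is closed under exchanges.

On $R$, the logarithms of the identities (1) form a homogeneous linear system. Its matrix $B$ is integral, its rows have Euclidean norm at most two, and $\|B\ln p\|_\infty\le4\varepsilon/\theta_j^2$. Apply Cramer's rule and Hadamard's inequality to a largest nonsingular submatrix. They give a vector $u$ with $Bu=B\ln p$ and

$$\|u\|_\infty\le 4M2^M\varepsilon/\theta_j^2\le\eta/8.$$

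The distribution proportional to $pe^{-u}$ on $R$ satisfies $G$. Its distance from $p$ is at most $M\theta_0+2\|u\|_\infty\le\eta$. □

### 4.2 Dependencies without Cyclic Conflicts

In the preceding proof, every round of exchanges may square the smallest probability. A join tree prevents this loss from accumulating.

An *$S$-move* changes a tuple only within the connected set $S$. For a node or separator $\mathcal B$, write $x\sim_{\mathcal B}y$ if $x$ and $y$ are joined by a path of $S$-moves with $S\notin\mathcal B$. We always specify which tuples the path may use. It has *level* $t$ if all of them have probability at least $t$.

Fix an edge of $\mathcal T$ with separator $\mathcal B$. Every connected set outside $\mathcal B$ is *left* or *right*, according to the position of its subtree. Left sets do not touch right sets. The *right part* of a tuple is its restriction to the union of the right sets.

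**Proposition 2.** *Let $x\sim_{\mathcal B}y$ at level $t$, where $\varepsilon\le t^8/(512M^2)$. Let $z$ be $x$ with its right part taken from $y$. Then $p(z)\ge p(x)p(y)/2$. Moreover, $z$ is joined to $x$ by right moves and to $y$ by left moves, both at level $t^2/2$. If the original path lies in a set closed under exchanges, so do the two new paths.*

**Theorem 2.** *If $G$ has no cyclic conflict, then $\omega_G(\varepsilon,K)=O(K^n\varepsilon^c)$.*

**Proof.** Put $\theta=\varepsilon^c$, where $c$ is so small that $\varepsilon$ is below each of the finitely many fixed powers of $\theta$ needed below. We may assume that $\theta\le1/(8M)$. Let $\mathcal T$ have $\nu$ nodes.

*The support.* A *mixture* of $x$ and $y$ is obtained from $x$ by copying $y$ on some components of the set where they differ. Every exchange produces mixtures. Conversely, every mixture is reached by $O(1)$ exchanges: cut the difference set, treat its two parts recursively, and combine them by one more exchange.

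Start with $R_0=\{x:p(x)\ge\theta\}$, and repeatedly add all mixtures of two tuples already present. Let $R$ be the final set. We show by induction on these additions that every present tuple $z$ has two properties.

1. For each node $\tau$, there is $x^\tau\in R_0$ with $z\sim_\tau x^\tau$ through present tuples.
2. $p(z)\ge(\theta/2)^\nu$.

Let $z$ be a new mixture of $x$ and $y$. At most one component of their difference set belongs to the clique $\tau$. Changing the other components one at a time joins $z$ to $x$ or to $y$. This proves the first property.

By induction, all present tuples, including the new mixtures, have probability at least $\theta^{O(1)}$. Thus $x^\tau\sim_{\tau\cap\tau'}x^{\tau'}$ at such a level for adjacent nodes. Visit the nodes so that the visited ones always form a subtree. Maintain a tuple $z'$ with $z'\sim_\tau x^\tau$ at level $\theta^{O(1)}$ for all visited $\tau$. To add a node $\tau'$, regard it as lying on the right and apply Proposition 2 to $z'$ and $x^{\tau'}$.

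At the end, $p(z')\ge(\theta/2)^\nu$. If $\{v\}\in\tau$, moves outside $\tau$ do not change attribute $v$. Hence $z'=z$, which proves the second property. In particular, the exponents do not grow from one addition to the next.

*The weights.* From now on, all paths lie in $R$. An $S$-move and a $T$-move at the same tuple, with $S,T$ nontouching, span a square in $R$. Call a function *$\alpha$-flat* if its alternating sum on every such square has absolute value at most $\alpha$. The function $f=\ln p$ is $\alpha$-flat with $\alpha=\varepsilon\theta^{-O(1)}$.

We remove leaves of $\mathcal T$ one at a time. We maintain an $\alpha$-flat function $f$ that changes by at most $\alpha$ under each $S$-move for which $S$ lies in no remaining node.

Let $\tau$ be the next leaf, placed on the right of its edge, and let $\mathcal B$ be the separator of that edge. Choose a representative of each $\sim_{\mathcal B}$ class. Let $\pi(x)$ be $x$ with its right part taken from its representative, and put $f'=f\circ\pi$. Right moves do not change $f'$.

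By Proposition 2, at most $M$ right moves lead from $x$ to $\pi(x)$. Transporting a left move along them shows that its increments in $f$ and $f'$ differ by at most $M\alpha$. Of two nontouching sets, at least one is left or right. It follows that $f'$ satisfies the maintained conditions after $\tau$ is removed, with $(2M+1)\alpha$ in place of $\alpha$.

Also, $f-f'$ changes by at most $M\alpha$ under each move outside $\tau$. So it is within $M^2\alpha$ of a function $\phi_\tau$ that is constant on the $\sim_\tau$ classes. At the last node, the same is true of $f$ itself. Altogether,

$$\Big|\ln p-\sum_\tau\phi_\tau\Big|\le\varepsilon\theta^{-O(1)}\le\theta\quad\text{on }R.$$

Let $q$ be proportional to $\exp\sum_\tau\phi_\tau$ on $R$. An exchange preserves the unordered pair of $\sim_\tau$ classes, since at most one component of the difference set belongs to $\tau$. Hence $q$ satisfies (1). Finally, $\|p-q\|=O(M\theta)$. □

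### 4.3 Dependencies without Hard Conflicts

Assume now that there is no hard conflict. We add one hidden attribute for each separator, form a Markov network on $\mathcal T$, and impose functional dependencies within its hyperedges.

A *region* is a component $\mathcal A$ of $\Gamma-\mathcal B$ for some separator $\mathcal B$. Its neighborhood $\partial\mathcal A$ is itself a separator. We write $A$ for the union of the members of $\mathcal A$, which is a connected set. The region is *closed* if $A\in\mathcal A$, and *open* otherwise. For fixed $\mathcal B$, the sets $A$ partition the attributes $v$ with $\{v\}\notin\mathcal B$.

**Proposition 3.** *Let $\mathcal B$ be a separator.*

*(a) At most one full component of $\Gamma-\mathcal B$ is open.*

*(b) Let $\mathcal A$ be any region disjoint from $\mathcal B$, with $A\in\mathcal B$ and $\mathcal B\not\subseteq\partial\mathcal A$. Then $\mathcal A$ lies in a nonfull component of $\Gamma-\mathcal B$.*

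*(c) If there is no soft conflict, every region is closed.*

Put $\delta=\varepsilon$ if there is no soft conflict, and $\delta=\sqrt{\varepsilon\log K}$ otherwise. Let $x$ have law $p$. For random variables, write $U\perp V\mid W$ if

$$\mathbb E\,\|P_{U\mid VW}-P_{U\mid W}\|=O(\delta).$$

Write $U\preceq W$ if $U$ equals a function of $W$ except with probability $O(\delta)$. The following rules will be applied $O(1)$ times.

**Proposition 4.** *The relation $\perp$ obeys the semigraphoid axioms. Both relations survive a change of $O(\delta)$ in the joint law. Moreover:*

*(a) If $U\perp V\mid W$ and $V'\preceq(V,W)$, then $U\perp(V,V')\mid W$ and $U\perp V\mid(W,V')$.*

*(b) If $U\perp V\mid W$ and $U\preceq(V,W)$, then $U\preceq W$.*

*(c) If $V_1\perp V_2\mid W$ and $U\preceq(V_i,W)$ for $i=1,2$, then $U\preceq W$.*

*(d) If $S$ is a component of an attribute set $Y$, then $x_S\perp x_{Y-S}\mid x_{-Y}$, with error $O(\varepsilon)$.*

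Let $\mu_A(x)$ be the conditional law of $x_A$ given $x_{-A}$, chosen arbitrarily where undefined.

**Proposition 5.** *For each separator $\mathcal B$, there is a function $g(x)$ with $g\preceq x_{-S}$ for all connected $S\notin\mathcal B$. It can be chosen so that each closed full component of $\Gamma-\mathcal B$ has a kernel $\kappa_A$ with $\mathbb E\|\mu_A(x)-\kappa_A(g)\|=O(\delta)$.*

A *feature* $f$ is either an attribute $x_v$ or a hidden attribute $h_{\mathcal B}$. Its *clique* $\mathcal B_f$ is the family of connected sets containing $v$ in the first case, and is $\mathcal B$ in the second. Let $\Phi[\mathcal D]$ be the list of features with $\mathcal B_f\subseteq\mathcal D$. The *hyperedge* at node $\tau$ is $\Phi[\tau]$. Thus $f$ occurs on the nonempty subtree $\mathcal T_f=\bigcap_{S\in\mathcal B_f}\mathcal T_S$, and the hyperedges form an acyclic hypergraph.

**Proposition 6.** *The hidden attributes can be defined as functions of $x$ so that the following hold.*

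*(H1) $f\preceq x_{-S}$ for every feature $f$ and every connected $S\notin\mathcal B_f$.*

*(H2) $f\preceq(x_{-A},\Phi[\mathcal B_f\cap\partial\mathcal A])$ for every region $\mathcal A$ disjoint from $\mathcal B_f$.*

*(H3) $x_A\perp x_{-A}\mid\Phi[\mathcal B]$ for every separator $\mathcal B$ and component $\mathcal A$ of $\Gamma-\mathcal B$.*

*The joint law of the features is then within $O(\delta)$ of the Markov network $q_0$ on $\mathcal T$ with the same hyperedge marginals.*

Call a nonempty set of features *linked* if it is connected under the relation of sharing a hyperedge.

**Proposition 7.** *Let $U$ be linked, and suppose that $U\cap\mathcal N$ is empty or not connected. Then some hyperedge contains a feature $f\in U$ and a set $E$ of features disjoint from $U$, with $f\preceq E$.*

**Theorem 3.** *If $G$ has no hard conflict, then $\omega_G(\varepsilon,K)=O(\sqrt{\varepsilon\log K})$. If it has no soft conflict either, then $\omega_G(\varepsilon,K)=O(\varepsilon)$.*

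**Proof.** We may assume that $\delta$ is small. For every $U$ in Proposition 7, fix a function predicting $f$ from $E$. Condition $q_0$ on all these predictions being correct. This changes it by $O(\delta)$, and the resulting distribution $q_1$ is still a product of functions on hyperedges.

Take two tuples in the support of $q_1$, and partition the features where they differ into maximal linked sets $U_j$. Each hyperedge meets at most one $U_j$. Swapping any of the $U_j$ therefore preserves the product of the two probabilities.

In particular, the support contains two tuples differing exactly on $U_j$. The imposed dependencies force $U_j\cap\mathcal N$ to be nonempty and connected. Hence a tuple in the support is determined by its restriction to $\mathcal N$.

If the two tuples agree on the key of a member of $G$, each $U_j\cap\mathcal N$ lies on one side. Swapping those on the first side proves (1) for the marginal of $q_1$ on $\mathcal N$. This marginal is within $O(\delta)$ of $p$. □

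## 5 The Accuracy Required by Each Kind of Conflict

To *store* random variables $y_i$ on nonempty attribute sets $S_i$, let the value of attribute $v$ be the list of those $y_i$ with $v\in S_i$. A GMVD *reveals* $y_i$ if its key meets $S_i$. An unrevealed variable stored on a connected set lies on one side. If every unrevealed variable lies on one side, the GMVD holds provided that the two groups are independent given the revealed variables.

Below, $p$ is the stored distribution, $q$ is any distribution satisfying $G$, and $\eta=\|p-q\|$. We write $q(y_1,y_2,\dots)$ for the value of $q$ at the tuple storing these values. If $S_i,S_j$ are connected and do not touch, (1) shows that $q$ has rank at most one as a matrix in $(y_i,y_j)$, the other variables being fixed.

### 5.1 Soft Conflicts

**Theorem 4.** *If $G$ has a soft conflict and $K\ge4$, then $\omega_G(\varepsilon,K)\ge c\min\{1,\sqrt{\varepsilon\log K}\}$.*

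**Proof.** Put $m=\lfloor\frac12\log K\rfloor$ and $\gamma=\min\{\frac12,\sqrt{m\varepsilon}\}$. Choose $s$ uniformly from $\{\pm1\}^m$. With probability $\gamma$, obtain $t$ by reversing a random coordinate of $s$; otherwise let $t=s$. Given $s,t$, draw $w=(i,\xi)\in\{1,\dots,m\}\times\{\pm1\}$ from

$$\mu_s(i,\xi)=(1+\gamma\xi s_i)/2m.$$

Then $\|\mu_s-\mu_t\|$ is $\gamma/m$ times the Hamming distance. Store $s,t,w$ on $S,T,W$.

Since $S\cup T$ and $S\cup T\cup W$ are connected, a member of $G$ can only require that $w$ and $t$ be independent given $s$, or that $w$ and $s$ be independent given $t$. The first holds. The second holds if $w$ is drawn from $\mu_t$ instead, which changes $p$ by $\gamma^2/m\le\varepsilon$.

Let $\nu_{st}$ be the law of $w$ obtained by normalizing $q(s,t,\cdot)$, when this has positive mass. By the rank conditions, two such laws agree if they share their first or their second index. The pairs of zero mass have total $p$-probability at most $\eta$. On the other pairs, $\sum p(s,t)\|\mu_s-\nu_{st}\|\le2\eta$.

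Call $s$ good if $\nu_{ss}$ exists and is within $\gamma/8$ of $\mu_s$. Keep a cube edge $st$ if both ends are good and $\nu_{st}$ or $\nu_{ts}$ exists. All but a fraction $O(\eta/\gamma)$ of the edges are kept.

Along kept edges, $\nu_{ss}$ is constant. Each component of the kept graph therefore has Hamming diameter at most $m/4$, and hence at most $2^{0.82m}$ vertices. By the cube estimate of Section 3, at most a fraction $0.82$ of the edges are kept. Thus $\eta\ge c\gamma$. □

### 5.2 Hard Conflicts

**Theorem 5.** *If $G$ has a hard conflict and $K\ge2^{15}$, then $\omega_G(3K^{-1/7},K)\ge1/4$.*

**Proof.** Let $m\ge4$ be the largest power of two with $2m^7\le K$. The space $\mathbb F_m^3$ has $L$ affine lines, where $m^4\le L\le2m^4$. Choose a uniform line $\ell$ and independent uniform points $s,t$ on it. Store $s,t,\ell$ on $S,T,W$. Since $S\cap T=\emptyset$, the domains have size at most $K$.

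A GMVD that reveals $\ell$ holds. So does one that leaves $\ell$ and at least one point unrevealed, because all unrevealed variables then lie on the same side. One that reveals both points holds after conditioning on $s\ne t$. Thus $p$ is $(1/m)$-compatible, and $1/m\le3K^{-1/7}$.

Suppose that $\eta\le1/2$, and put

$$\beta_\ell=\sum_{s,t\in\ell}\min\{p(s,t,\ell),\,q(s,t,\ell),\,q(t,s,\ell)\}.$$

Then $\beta_\ell\le1/L$ and $\sum_\ell\beta_\ell\ge1-2\eta$. The rank condition in $(s,t)$ gives

$$\sum_{s\in\ell}\sqrt{q(s,s,\ell)}=\Big(\sum_{s,t\in\ell}\sqrt{q(s,t,\ell)q(t,s,\ell)}\Big)^{1/2}\ge\sqrt{\beta_\ell}\ge\sqrt L\,\beta_\ell .$$

Take a GMVD that cuts $W$. Exchanging the tuples for $(s,s,\ell)$ and $(s,s,\ell')$ gives a tuple with $\ell$ on the first side and $\ell'$ on the second. These tuples are distinct for distinct triples $(s,\ell,\ell')$. Summing their probabilities and using (1), the arithmetic–geometric mean inequality, and Cauchy–Schwarz gives

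$$1\ge\sum_s\Big(\sum_{\ell\ni s}\sqrt{q(s,s,\ell)}\Big)^2\ge m^{-3}L(1-2\eta)^2\ge m(1-2\eta)^2 .$$

Hence $\eta\ge1/4$. □

### 5.3 Cyclic Conflicts

We build a long chain of forced exchanges, each of which squares a probability. The chain carries a bit from one likely event to another, where the bit has the opposite value. Only the last, extremely unlikely step violates a dependency. The difficulty is that deleting a small part of the distribution normally breaks such a chain. We therefore let many redundant chains share their steps, so that no small deletion breaks most of them.

**Theorem 6.** *If $G$ has a cyclic conflict, then for all sufficiently large $K$,*

$$\omega_G\big(2^{-2^{K^{1/120}}},K\big)\ge c.$$

**Proof.** Let $m$ be a large prime, $\mathbb F=\mathbb F_m$, and $D=\lfloor\sqrt m\rfloor$.

*Step 1: Rules and layers.* A *type* is a pair $t=(\alpha,\beta)$ with $\alpha\in\{1\}\times\mathbb F^2$ and $\beta\in\mathbb F^3$. Put $e=(1,0,0)$. A *rule* is an ordered pair of types $(t_1,t_2)$ with $\alpha_1\ne\alpha_2$ and $\alpha_1\cdot\beta_2=\alpha_2\cdot\beta_1$. Its *consequence* is

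$$t_1*t_2=\Big(\frac{\alpha_1+\alpha_2}2,\ \frac{\beta_1+\beta_2}2+e\Big).$$

For a symmetric $3\times3$ matrix $a$ and $j\in\mathbb F$, the *layer* $F_j(a)$ consists of the $m^2$ types $(\alpha,a\alpha+je)$. Layers have two properties.

(i) Types in $F_i(a)$ and $F_j(a)$ with distinct $\alpha$ form a rule exactly when $i=j$. The consequence then lies in $F_{j+1}(a)$. If one premise and the consequence of a rule lie in layers of $a$, so does the other premise.

(ii) Let $B$ contain a fraction $\rho$ of all rules. For fixed $j$ and uniform $a$, the fraction of the rules inside $F_j(a)$ that belong to $B$ has mean $\rho$ and variance at most $2/m$.

Property (i) follows by substitution; in particular, $\alpha_1\cdot\beta_2-\alpha_2\cdot\beta_1=j-i$.

For (ii), we may take $j=0$, since $F_j(a)=F_0(a+jee^T)$. Fix $\alpha_1\ne\alpha_2$, and let $\zeta\ne0$ be orthogonal to both. The map $a\mapsto(a\alpha_1,a\alpha_2)$ has kernel spanned by $\zeta\zeta^T$. Its image is therefore the whole five-dimensional solution space of the rule equation. This gives the mean.

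Let $I_{\alpha_1\alpha_2}(a)$ indicate that the resulting rule lies in $B$. Its Fourier coefficient at a nonzero linear form $\lambda$ vanishes unless $\lambda(\zeta\zeta^T)=0$. This is a nonzero quadratic equation in $\zeta$, with at most $2m+1$ projective solutions. For a random pair $\alpha_1,\alpha_2$, the point $\zeta$ is uniform on $m^2+m$ projective points. By Cauchy–Schwarz and Parseval, the variance is

$$\sum_{\lambda\ne0}\big|\mathbb E\,\widehat I_{\alpha_1\alpha_2}(\lambda)\big|^2\le\frac{2m+1}{m^2+m}\le\frac2m .$$

*Step 2: Gates.* Take a prime $Q$ between $m^{19}$ and $2m^{19}$. There is a map $\varphi$ from types to $\mathbb Z_Q$ with the following properties.

(iii) The residues $\varphi(t)$ and $\varphi(t_1)+\varphi(t_2)-\varphi(t_1*t_2)$, taken over all types and all unordered rules, are distinct.

(iv) For every layer $F$ and every $B\subseteq\mathbb Z_Q$, the fraction of $t\in F$ with $u+\varphi(t)\in B$ has mean $|B|/Q$ and variance at most $1/m$ over uniform $u$. The same holds for $u-\varphi(t)$.

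Indeed, choose $\varphi$ at random. There are at most $m^9$ residues in (iii), and any two coincide with probability $1/Q$. By Hoeffding's inequality, the average of a nontrivial character of $\varphi(t)$ over a layer has modulus above $m^{-1/2}$ with probability at most $4e^{-m/4}$. There are $m^6$ layers and fewer than $Q$ such characters. A union bound gives (iii) and all these character bounds, and Parseval then gives (iv).

A pair $(u,v)\in\mathbb Z_Q^2$ is a *cell* in row $u$ and column $v$. It has type $t$ if $v-u=\varphi(t)$. For each rule $(t_1,t_2)$ and each cell $(u,v)$ of type $t_1*t_2$, form the *gate*

$$\{u,u'\}\times\{v,v'\},\qquad v'=u+\varphi(t_1),\quad u'=v-\varphi(t_2).$$

Its *inputs* $(u,v')$ and $(u',v)$ have types $t_1$ and $t_2$. Its *output* is $(u,v)$, and its *spare* is $(u',v')$. We discard cells lying in no gate.

Let $\deg z$ be the number of gates containing cell $z$. Each type occurs in $m^2(m^2-1)$ rules in each of its three roles. By (iii), a typed cell has degree $\Delta=3m^2(m^2-1)$. A spare has no type and has degree two, corresponding to a rule and its reverse.

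*Step 3: The distribution.* Attach a bit $\xi$ to each row. For a symmetric matrix $a$, define weights $w_a(u\xi,v)$ as follows. For $0\le j<2D$, write $j=\xi D+i$ with $0\le i<D$. With this bit $\xi$:

- cells whose type lies in $F_j(a)$ have weight $2^{-2^i}$;
- if $i<D-1$, the spares of rules inside $F_j(a)$ have weight one.

All other weights are zero. For an additional symbol $\circ$, put $w_\circ\equiv1$.

On a gate, $w_a$ is a $4\times2$ matrix. It has rank at most one unless the rule lies inside $F_{D-1}(a)$ or $F_{2D-1}(a)$. For rules in the other layers just listed, this follows from $(2^{-2^i})^2=2^{-2^{i+1}}$. For rules in none of them, (i) and (iii) leave at most one nonzero entry. In the two exceptional layers, the rank is at most one after the inputs are set to zero.

Let the cyclic conflict have length $l+3$, where $l\ge1$. On its sets, in cyclic order, store variables

$$a,\quad u\xi,\quad y_1,\ \dots,\ y_l,\quad v .$$

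The sequence $y=(y_1,\dots,y_l)$ has the form $g^iz^{l-i}$ with $0\le i\le l$: it consists of $i$ copies of a gate $g$, followed by copies of one of its cells $z$. We require $u$ to be a row of $y_1$ and $v$ to be a column of $y_l$. For these configurations, put $b(u,y,v)=\deg z$ if $i=0$, and $b(u,y,v)=1$ otherwise. Put $b=0$ elsewhere.

The function $b$ is a product of functions of consecutive variables. Direct counting gives $\sum_y b(u,y,v)=2l\deg(u,v)$.

Under $p$, the variable $a$ equals $\circ$ with probability $1/2$, and is otherwise a uniform symmetric matrix. Given $a$, the remaining variables have law proportional to

$$w_a(u\xi,v)\,b(u,y,v).$$

Fix a matrix $a$, and count each cell with its weight times its degree. Layers $0$ and $D$ each contribute $Qm^2\Delta/2$. All typed cells contribute at most $2Qm^2\Delta$, and the spares contribute at most $2DQm^4\le Qm^2\Delta$. So layers $0$ and $D$ each have conditional probability at least $1/6$. The event that the cell lies in layer $D-1$ or $2D-1$ has unconditional probability at most $2^{-2^{D-1}}$.

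*Step 4: Compatibility.* Consider a member of $G$. Consecutive unrevealed variables lie on the same side. The factorization of $p$ therefore proves the GMVD unless $u\xi$ and $v$ are unrevealed and on opposite sides. In that case, $a$ and some $y_i$ are revealed.

If $y_i$ is a cell, it determines $v$. If it is a gate, it contains $(u,v)$, and $w_a$ factors on it once the exceptional inputs are set to zero. Hence $p$ is $2^{-2^{D-1}}$-compatible with $G$.

*Step 5: Consequences of exactness.* Suppose that $\eta$ is below a sufficiently small constant. Call a gate $g$ *intact* if

$$q(\circ,u\xi,g^iz^{l-i},v)>0$$

for all its cells $z=(u,v)$, both bits $\xi$, and all $i$. Otherwise it is *broken*. The total weight at $a=\circ$ is $16l$ times the number of gates. Each broken gate can be charged one unit of weight on which $q$ vanishes, since a configuration with $i=0$ has weight $\deg z$. So at most a fraction $32l\eta$ of the gates are broken.

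For $z=(u,v)$, put

$$\widehat w_a(u\xi,v)=\frac{q(a,u\xi,z^l,v)}{q(\circ,u\xi,z^l,v)},$$

with value zero if the denominator vanishes. The variable $a$ is not adjacent to any $y_i$ on the cycle. On an intact gate $g$, the rank conditions therefore allow $z^l$ to be changed to $g^l$, one position at a time, without changing this ratio. The variables $u\xi$ and $v$ are also nonadjacent. Hence $\widehat w_a$ has rank at most one on $g$.

Call a cell *live* for $a$ if $\widehat w_a(u0,v)>\widehat w_a(u1,v)$. The rank condition gives the following rule.

(v) If both inputs of an intact gate are live, then its output is live.

Choose a uniform matrix $a$ and a uniform cell $z=(u,v)$ of layer $0$. Then $z$ is uniform among the typed cells. The four probabilities that define $\widehat w_a$ at $z$, evaluated under $p$, are

$$p(a,u0,z^l,v)=\pi_1,\qquad p(a,u1,z^l,v)=0,\qquad p(\circ,u\xi,z^l,v)=\pi_0 .$$

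Here $\pi_0,\pi_1$ do not depend on the choices made. The configurations of probability $\pi_1$ have total mass bounded below by a constant, as do those of probability $\pi_0$.

By Markov's inequality, except with probability $O(\eta)$, the numerators under $q$ deviate by at most $\pi_1/4$ and the denominators by at most $\pi_0/4$. The cell is then live. By symmetry, a random cell of layer $D$ is live only with probability $O(\eta)$.

*Step 6: Propagation.* Call a row *rich at $j$* if at least $3/4$ of its $m^2$ cells of layer $j$ are live. Call it *safe* if, for every $j<D$, at most $1/32$ of the gates with rule inside $F_j(a)$ and output in that row are broken. Use the same terms for columns.

The gates with output in a given row correspond bijectively to the rules, and likewise for a column. By (ii) and the inequalities of Markov and Chebyshev, the expected fraction of unsafe rows or columns is $O(\eta+D/m)$. We can therefore fix a matrix $a$ for which:

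- all but $1/32$ of the rows, and all but $1/32$ of the columns, are safe and rich at $0$;
- at most half of the cells of layer $D$ are live.

Suppose that at least $15/16$ of the rows and of the columns are rich at $j<D$. Let row $u$ be safe and rich at $j$. A cell $(u,v)$ of layer $j+1$ is the output of $m^2-1$ gates with rules inside $F_j(a)$. Their first inputs are distinct cells of row $u$, and their second inputs are distinct cells of column $v$.

If $v$ is rich, at least $m^2/2-1\ge(m^2-1)/4$ of these gates have two live inputs. By (v), the cell is then live unless a quarter of these gates are broken. By safety, this exception affects at most $1/8$ of the cells of layer $j+1$ in row $u$.

By (iv), in all but a fraction $O(1/m)$ of the rows, at most $1/8$ of the cells of layer $j+1$ lie in columns that are not rich. Outside this fraction, $u$ is rich at $j+1$. The same argument applies to columns.

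Thus each step loses only a fraction $O(1/m)$ of the rows and columns. Since $D/m\to0$, the induction continues to layer $D$. At least $\frac{15}{16}\cdot\frac34>\frac12$ of its cells are then live, a contradiction. Hence $\eta\ge c$.

Finally, each variable has at most $4m^{28}$ values, and each attribute stores at most two variables. Choose $m$ between $K^{1/57}/2$ and $K^{1/57}$. For large $K$, the domains then have size at most $K$, and $D-1\ge K^{1/120}$. □

### 5.4 The Classification

The *required accuracy* for tolerance $\eta$ is

$$a_G(\eta,K)=\inf\{1/\varepsilon:\ 0<\varepsilon\le1,\ \omega_G(\varepsilon,K)\le\eta\}.$$

**Theorem 7.** *For every nonempty set $G$ of nonembedded GMVDs, there is $\eta_0>0$ such that, for each fixed $0<\eta<\eta_0$ and $K\to\infty$,*

$$a_G(\eta,K)=\begin{cases}\Theta(1)&\text{if $G$ has neither a soft nor a hard conflict},\\ \Theta(\log K)&\text{if $G$ has a soft conflict but no hard conflict},\\ K^{\Theta(1)}&\text{if $G$ has a hard conflict but no cyclic conflict},\\ 2^{2^{K^{\Theta(1)}}}&\text{if $G$ has a cyclic conflict}.\end{cases}$$

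*All four cases occur, and the applicable case can be found in polynomial time.*

**Proof.** By Proposition 1, the cases are exclusive, exhaustive, and recognizable in polynomial time. Theorems 1–3 give the upper bounds. Theorems 4–6 give the lower bounds in the last three cases, and $a_G\ge1$ gives the first. Examples 1 and 2 realize all four cases. □

By Example 2, the separation statements of a graph require constant accuracy if the graph is chordal, and doubly exponential accuracy otherwise. In the second case of Theorem 7, Theorems 3 and 4 determine the merging error itself: it is $\Theta(\min\{1,\sqrt{\varepsilon\log K}\})$ for $K\ge4$.

## 6 Conclusion

We have determined the order of accuracy needed to merge any fixed set of nonembedded independencies into one distribution. The result distinguishes inputs that the conflict-free test rejects alike. If no key is split, the required accuracy is at most logarithmic in the domain size. A cyclic conflict raises it to a double exponential, and no set of statements requires more.

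These are worst-case bounds for a fixed number of attributes. We have not determined the best exponents in the last two cases or the dependence of the constants on $n$. Embedded statements are not covered.

## Appendix: Proofs of Propositions

**Proof of Proposition 1.** Let $S_1,\dots,S_k$ be a cyclic conflict, and put $U_j=S_3\cup\dots\cup S_j$. Let $j$ be least such that $U_j$ touches $S_1$. Then $4\le j\le k$, and the nontouching sets $S_2,S_j$ both bridge $S_1\cup U_{j-1}$.

In a hard conflict, the key of a GMVD cutting $W$ must meet both $S$ and $T$. A GMVD cutting $S\cup T$ splits that key.

For detection, call the components of $\mathcal N-X$, for keys $X$, *blocks*. There are at most $n|G|$ blocks. Any two nontouching connected sets lie in distinct blocks of one key.

In a soft conflict, apply this to $(S,W)$ and to $(T,W)$. We may enlarge $S,T$ to blocks, and $W$ to a component of the intersection of its two blocks. Only polynomially many triples remain.

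In a hard conflict, we may again assume that $S,T$ are blocks. Fix them and a GMVD with key $X$. The sets $W\subseteq\mathcal N-X$ with $S\cup W$ and $T\cup W$ connected are closed under union. To find the largest, start with $\mathcal N-X$. Repeatedly delete attributes outside the component of $S$ in $S\cup W$, or outside that of $T$ in $T\cup W$. Then test whether the GMVD cuts the result.

Finally, $\Gamma$ is chordal exactly when its subgraph on the blocks is chordal. For the nontrivial direction, represent the blocks by subtrees. Assign to each connected set the intersection of the subtrees of the blocks containing it. Two connected sets touch exactly when all blocks containing either of them touch pairwise. By the Helly property, this represents $\Gamma$ as an intersection graph of subtrees, which is chordal. □

**Proof of Proposition 2.** Take a simple path $x=x^0,\dots,x^s=y$, so that $s<M$. Let $x^{ij}$ be $x^i$ with its right part taken from $x^j$. Each elementary square of this array is either degenerate or an exchange.

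We prove $p(x^{ij})\ge p(x^i)p(x^j)/2$ by induction on $|i-j|$. If $|i-j|\le1$, then $x^{ij}$ is $x^i$ or $x^j$. Otherwise, $x^{ij}$ completes a square from entries nearer the diagonal, so its probability is at least $t^4/4-4\varepsilon\ge t^4/8$.

This bound holds for all entries with both indices between $i$ and $j$. Each elementary square among them has a logarithmic cross ratio of absolute value at most $256\varepsilon/t^8$. Summing over at most $M^2$ squares gives

$$p(x^{ij})p(x^{ji})\ge e^{-1/2}p(x^i)p(x^j),$$

which completes the induction. The same induction keeps the array in any exchange-closed set containing the path. Now $z=x^{0s}$, and the first row and last column are the required paths. □

**Proof of Proposition 3.** We use two observations.

First, suppose that a connected set $U$ touches a member of a region $\mathcal A$, and that $A\not\subseteq U$. Then $U$ touches a member not contained in $U$. Otherwise, the members contained in $U$ would form a nonempty family closed under adjacency in $\mathcal A$.

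Second, let $U$ be a maximal member of a component of $\Gamma-\mathcal B$. Let $V$ lie in another component and touch all of $\mathcal B$. Every connected $S\not\subseteq U$ that touches $U$ bridges $U\cup V$, because maximality forces $S\cup U\in\mathcal B$.

(a) Given two open full components, choose maximal members $U,V$ of them that touch all of $\mathcal B$. By the observations, each component contains a bridge of $U\cup V$. These bridges form a hard conflict.

(b) Suppose that $\mathcal A$ lies in a full component $\mathcal A'$. Choose $S_0\in\mathcal B-\partial\mathcal A$ and a shortest path $S_0,S_1,\dots,S_k$ to $\mathcal A$ through $\mathcal A'$. Then $k\ge2$. Let $U$ be a maximal member of $\mathcal A'$ containing $S_{k-1}$, and choose $V$ as above.

Neither $S_0$ nor $A$ is contained in $U$, since both belong to $\mathcal B$. The last of $S_0,\dots,S_{k-2}$ not contained in $U$ bridges $U\cup V$, and it touches no member of $\mathcal A$. By the observations, some member of $\mathcal A$ is also a bridge. This is a hard conflict.

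(c) In an open region, form the union of the members one at a time, keeping it connected. When the union first leaves the region, we obtain touching $S,T\in\mathcal A$ with $S\cup T\in\partial\mathcal A$. Another full component of $\Gamma-\partial\mathcal A$ has a member touching $S\cup T$. This is a soft conflict. □

**Proof of Proposition 4.** The error in $U\perp V\mid W$ equals $\|P_{UVW}-P_{VW}P_{U\mid W}\|$, so it is symmetric in $U,V$. By convexity and the triangle inequality, it is at most

$$2\,\mathbb E\|P_{U\mid VW}-\kappa(W)\| \tag{2}$$

for any kernel $\kappa$. Convexity gives decomposition, (2) gives weak union, and the triangle inequality gives contraction. Taking $\kappa$ from a nearby law proves stability under a change of law. Stability of $\preceq$ is immediate.

For (a), replace $V'$ by a function of $(V,W)$, and use stability and weak union.

For (b), part (a) gives $U\perp U\mid W$. Two conditionally independent copies of $U$ thus agree with probability $1-O(\delta)$, so the conditional mode predicts $U$.

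For (c), part (a) gives $V_1\perp U\mid W$, and (b) applies.

For (d), if $S\ne Y$, cut $Y$ into $Y_1\supseteq S$ and $Y_2$. Stability and weak union give $x_{Y_1}\perp x_{Y_2}\mid x_{-Y}$ with error $O(\varepsilon)$. Apply induction to $Y_1$, and then contraction. □

**Proof of Proposition 5.** Let $x^S$ be obtained by redrawing $x_S$ given $x_{-S}$; it again has law $p$. Let $A$ belong to a closed component of $\Gamma-\mathcal B$. A connected $S\notin\mathcal B$ either lies in $A$ or does not touch $A$. By Proposition 4(d),

$$\mathbb E\|\mu_A(x)-\mu_A(x^S)\|=O(\varepsilon). \tag{3}$$

To prove $g\preceq x_{-S}$, it suffices to show that $g(x)\ne g(x^S)$ has probability $O(\delta)$.

*Case 1: $\delta=\sqrt{\varepsilon\log K}$.* Use the pseudometric $\sum_A\|\mu_A(x)-\mu_A(y)\|$, summed over the closed full components. Apply the random partition of Section 3 with diameter $\delta$. By (3), some partition separates $x$ from $x^S$ with probability $O(\varepsilon\log M/\delta)=O(\delta)$ for all $S\notin\mathcal B$ simultaneously. Let $g$ be the class of $x$, and let $\kappa_A$ be the value of $\mu_A$ at a representative.

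*Case 2: there is no soft conflict.* All components are closed, with unions $A_1,\dots,A_k$. Let $\nu_x$ be the law that draws these parts independently from the $\mu_{A_i}(x)$ and keeps the rest of $x$. Put

$$r(x)=\mathbb E_{y\sim\nu_x}\|\nu_x-\nu_y\|.$$

Redraw $A_1,\dots,A_k$ successively. By (3), each $\mu_{A_i}$ changes by $O(\varepsilon)$ on average throughout this process. So, on average, the final tuple $y$ has conditional law within $O(\varepsilon)$ of $\nu_x$, and $\|\nu_x-\nu_y\|=O(\varepsilon)$. Hence $\mathbb E\,r(x)=O(\varepsilon)$.

Let $d=\|\nu_x-\nu_{x'}\|$. Integrate $d\le\|\nu_x-\nu_y\|+\|\nu_y-\nu_{x'}\|$ against $\min(\nu_x,\nu_{x'})$ to obtain

$$d(1-d)\le r(x)+r(x').$$

Among tuples with $r<1/9$, every distance is therefore below $1/3$ or above $2/3$. Thus $d<1/3$ is an equivalence relation on them. Let $g$ give its classes, with one extra class for the remaining tuples. That class has probability $O(\varepsilon)$.

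By (3) and Markov's inequality, $g(x)\ne g(x^S)$ has probability $O(\varepsilon)$. In each equivalence class, choose a representative minimizing $r$. Its distance from any member $x$ is at most $3r(x)$. Its laws $\mu_A$ supply the kernels. □

**Proof of Proposition 6.** Original attributes satisfy (H1) and (H2). Treat the separators in increasing order of inclusion. For the current $\mathcal B$, let $\Psi$ be $\Phi[\mathcal B]$ without $h_{\mathcal B}$. Let $Z$ be the union of the sets $A$ of the nonfull components.

For a nonfull component $\mathcal A$, (H3) is already known at $\partial\mathcal A$. Also, (H2) gives $\Psi\preceq(x_{-A},\Phi[\partial\mathcal A])$. Hence

$$x_A\perp x_{-A}\mid\Psi,\qquad\text{and therefore}\qquad x_Z\perp x_{-Z}\mid\Psi. \tag{4}$$

For a closed full component, let $\lambda_A$ be the conditional law of $x_A$ given $(x_{-(A\cup Z)},\Psi)$. By (4) and $\Psi\preceq x_{-A}$, it is within $O(\delta)$ of $\mu_A$ on average. Take $g$ and $\kappa_A$ from Proposition 5, together with predictors $g_S(x_{-S})$ of $g$. The bounded loss

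$$\sum_{S\notin\mathcal B}\mathbf 1[g(x)\ne g_S(x_{-S})]+\sum_A\|\lambda_A(x_{-(A\cup Z)},\Psi)-\kappa_A(g(x))\|$$

has mean $O(\delta)$.

For each value $\psi$, draw a representative $z(\psi)$ from the law of $x_Z$ given $\Psi=\psi$. Let $\hat x=(x_{-Z},z(\Psi))$. By (4), the law of $(\hat x,\Psi)$, averaged over these choices, is within $O(\delta)$ of that of $(x,\Psi)$. Fix representatives for which the loss at $(\hat x,\Psi)$ has mean $O(\delta)$, and define

$$h_{\mathcal B}=g(\hat x).$$

This is a function of $(x_{-Z},\Psi)$.

The first part of the loss gives $h_{\mathcal B}\preceq(x_{-S},\Psi)$. Since $\Psi\preceq x_{-S}$ by induction, (H1) follows.

For (H2), use (H1) if $A\notin\mathcal B$. If $\mathcal B\subseteq\partial\mathcal A$, there is nothing to prove. Otherwise, Proposition 3(b) gives $A\subseteq Z$, and (H2) for the members of $\Psi$ finishes the argument.

For nonfull components, (H3) follows from (4) and Proposition 4(a). For a closed full component, the second part of the loss gives $\mathbb E\|\mu_A-\kappa_A(h_{\mathcal B})\|=O(\delta)$. Since $\Phi[\mathcal B]\preceq x_{-A}$, (2) and stability give (H3). At most one component remains, by Proposition 3(a). For it, combine the statements for all other components and use symmetry, noting that the attributes outside all components belong to $\Phi[\mathcal B]$.

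It remains to compare the joint law with $q_0$. Fix an edge with separator $\mathcal B$. The clique of a feature $f$ outside $\Phi[\mathcal B]$ meets exactly one component $\mathcal A$ of $\Gamma-\mathcal B$, and $\mathcal T_f$ lies on the same side of the edge as that component. Apply (H2) to every other component. Then (H3) and Proposition 4(c) give $f\preceq(x_A,\Phi[\mathcal B])$.

So the features on the two sides are independent given $\Phi[\mathcal B]$, up to $O(\delta)$. Adding the hyperedges one at a time and summing these errors proves the last assertion. □

**Proof of Proposition 7.** Let $\mathcal T_0$ be the subtree $\bigcup_{f\in U}\mathcal T_f$. Consider the nonempty, nonconnected sets $W\supseteq U\cap\mathcal N$ all of whose components have subtrees meeting $\mathcal T_0$.

If $U\cap\mathcal N$ is nonempty, it is such a set. Otherwise, take an edge $\tau\tau'$ whose separator has its hidden attribute in $U$. The union of a member of $\tau-\tau'$ and a member of $\tau'-\tau$ is such a set.

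Choose $W$ maximal. Let $\mathcal T_1$ be the union of $\mathcal T_0$ and the subtrees of the components of $W$. By maximality, every connected $S\not\subseteq W$ whose subtree meets $\mathcal T_1$ bridges $W$. As there is no hard conflict, these sets touch pairwise. Hence they all belong to one node $\tau$.

The subtrees of the components of $W$ are disjoint. Some edge of $\mathcal T_1$ therefore lies in none of them, and so lies in $\mathcal T_f$ for some $f\in U$. No member of $\mathcal B_f$ is contained in $W$. Thus $\mathcal B_f\subseteq\tau$. Moreover, (H1) and Proposition 4(c),(d) give $f\preceq x_{-W}$.

Let $E$ consist of the features occurring at both ends of an edge leaving $\mathcal T_1$, together with the attributes outside $W$ whose subtrees meet $\mathcal T_1$. None of these features belongs to $U$. Every member of their cliques is one of the bridges above, so $E$ is contained in $\Phi[\tau]$.

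The remaining attributes $V$ outside $W$ have subtrees disjoint from $\mathcal T_1$. Under $q_0$, the feature $f$ is exactly independent of $x_V$ given $E$. Hence $f\perp x_V\mid E$ under $p$. Since $f\preceq(E,x_V)$, Proposition 4(b) gives $f\preceq E$. □

## References

[1] N. Alon and Y. Roichman, "Random Cayley Graphs and Expanders," *Random Structures and Algorithms*, vol. 5, 1994.

[2] Y. Bartal, "Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications," *Proc. 37th Symp. Foundations of Computer Science*, 1996.

[3] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, "On the Desirability of Acyclic Database Schemes," *J. ACM*, vol. 30, 1983.

[4] C. Beeri and M. Kifer, "Elimination of Intersection Anomalies from Database Schemes," *J. ACM*, vol. 33, 1986.

[5] J.R.S. Blair and B. Peyton, "An Introduction to Chordal Graphs and Clique Trees," *Graph Theory and Sparse Matrix Computation*, Springer, 1993.

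[6] R. Blom, "An Optimal Class of Symmetric Key Generation Systems," *Proc. Eurocrypt*, 1984.

[7] J. Chuzhoy and S. Khanna, "Polynomial Flow-Cut Gaps and Hardness of Directed Cut Problems," *J. ACM*, vol. 56, 2009.

[8] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, second ed. Cambridge Univ. Press, 2011.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar, "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," *J. Computer and System Sciences*, vol. 69, 2004.

[10] D. Geiger, C. Meek, and B. Sturmfels, "On the Toric Algebra of Graphical Models," *Annals of Statistics*, vol. 34, 2006.

[11] M.C. Golumbic, *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[12] S. Hart, "A Note on the Edges of the n-Cube," *Discrete Math.*, vol. 14, 1976.

[13] B. Kenig, "Approximate Implication for Probabilistic Graphical Models," *J. Artificial Intelligence Research*, vol. 82, 2025.

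[14] B. Kenig and D. Suciu, "Integrity Constraints Revisited: From Exact to Approximate Implication," *Logical Methods in Computer Science*, vol. 18, 2022.

[15] A. Kitaev, "Almost-Idempotent Quantum Channels and Approximate C\*-Algebras," arXiv:2405.02434, 2024.

[16] Y.E. Lien, "On the Equivalence of Database Models," *J. ACM*, vol. 29, 1982.

[17] J. Moussouris, "Gibbs and Markov Random Systems with Constraints," *J. Statistical Physics*, vol. 10, 1974.

[18] Y. Sagiv, C. Delobel, D.S. Parker, and R. Fagin, "An Equivalence between Relational Database Dependencies and a Fragment of Propositional Logic," *J. ACM*, vol. 28, 1981.

[19] J. von Neumann, "Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components," *Automata Studies*, Princeton Univ. Press, 1956.

[20] J. Wentworth and D. Lorell, "Natural Latents: Latent Variables Stable Across Ontologies," arXiv:2509.03780, 2025.

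[21] S.K.M. Wong and C.J. Butz, "Constructing the Dependency Structure of a Multiagent Probabilistic Network," *IEEE Trans. Knowledge and Data Eng.*, vol. 13, 2001.
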